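# Optimal Data-Dependent Confidence Intervals for Log-Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals whose endpoints are multiples of the sample mean let bandit-based maximum inner product search adapt to the unknown scale of each arm. Existing intervals of this kind rest on Chernoff bounds. We determine the best possible ones for nonnegative log-concave rewards. For every sample size and all $\alpha\le 1\le\beta$, the exponential distribution minimizes the probability that the sample mean lies between $\alpha$ and $\beta$ times the true mean if and only if $\alpha e^{-\alpha}\ge\beta e^{-\beta}$. Consequently, the classical unbiased chi-squared interval for an exponential mean is valid and minimax over the whole log-concave class at every confidence level, whereas the equal-tailed interval is valid at none. We also determine the optimal one-sided bounds and prove versions for integer-valued rewards and finite vectors. The main tools are a theorem on convolution powers of log-concave densities and a correlation inequality for arbitrary measures on the line.

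## 1 INTRODUCTION

Bandit algorithms often need a confidence interval for a mean whose scale is unknown. Let $X_1,\dots,X_t$ be i.i.d. copies of a nonnegative random variable $X$ with mean $\mu$. Write $S_t=X_1+\dots+X_t$ and $\overline X=S_t/t$. The *multiplicative* interval $[\overline X/\beta,\overline X/\alpha]$ is valid at level $1-\delta$ for a class of distributions if

$$\mathbb P\left(\alpha\le \overline X/\mu\le\beta\right)\ge 1-\delta$$

for every member of the class.

Sasaki and Okajima (2026) recently used such intervals for maximum inner product search (MIPS). Their intervals apply to moment bounded variables. The constants depend only on the family of distributions, and the leading example is the log-concave family.

This raises the question of how short the intervals can be for that family. At the 95% level, their interval has no finite upper endpoint before the fifteenth observation. Even the best Chernoff bound asymptotically needs almost twice as many observations as the exact interval for exponential data. One might expect part of this gap to be the price of replacing a one-parameter model by an infinite-dimensional one.

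We show that for two-sided intervals there is no such price. Let $G_k$ denote a gamma variable with shape $k$ and mean one, so that $\overline X/\mu$ is distributed as $G_t$ for exponential data. For $\alpha\le1\le\beta$, we prove that

$$\mathbb P(\alpha\le \overline X/\mu\le\beta)\ \ge\ \mathbb P(\alpha\le G_t\le\beta)\tag{1}$$

holds for all nonnegative log-concave $X$ **if and only if $\alpha e^{-\alpha}\ge\beta e^{-\beta}$**. The criterion does not involve $t$.

The contributions are as follows.

- We characterize when (1) holds, and obtain an interval whose worst-case expected logarithmic length is minimal among all valid confidence sets.
- We solve both one-sided problems. Along the way, we prove a sharp Grünbaum inequality for sample means of log-concave variables of either sign.
- We extend the two-sided comparison to integer-valued rewards and to partial sums of a finite vector. The latter gives a $\delta$-correct MIPS algorithm in every dimension.

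## 2 RELATED WORK

**Multiplicative intervals** Geist (2015) treated gamma rewards, and Sasaki and Okajima (2026) extended the approach to moment bounded rewards. A nonnegative log-concave variable is smaller in the convex order than the exponential with the same mean (Whitt, 1985; Marsiglietti and Melbourne, 2022). This bounds either tail of $\overline X/\mu$ at $x$ by $e^{-t(x-1-\ln x)}$. The convex order alone cannot give (1), as an example in Section 6 shows. Barlow and Proschan (1966) gave conservative limits for the larger class with increasing failure rate. For complete samples, their upper limit agrees with the chi-squared limit only far in the tail. Within the gamma family, our interval is the classical unbiased one (Tate and Klett, 1959; Lehmann and Romano, 2005, Section 4.2).

**Relative log-concavity** Convolution preserves log-concavity relative to binomial distributions (Liggett, 1997). It also preserves log-*convexity* relative to gamma and negative binomial distributions (Davenport and Pólya, 1949). Yu (2010) asked for further nontrivial results of this kind. Log-concavity relative to gamma distributions is not preserved in general, but we show that it is preserved for identically distributed log-concave summands. One step uses the likelihood ratio monotonicity behind the theorem of Efron (1965).

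**Correlation inequalities** Szarek and Werner (1999) proved that a convex set and a slab with a common barycenter are positively correlated under a Gaussian measure. Nakamura and Tsuji (2025) extended this to two convex sets. Our Lemma 4 is a one-dimensional version for an arbitrary measure. Its first step, matching mass and first moment on the interval, is borrowed from Szarek and Werner (1999, Lemma 7).

**Sharp log-concave tail bounds** Reduction to piecewise log-affine densities is a standard tool (Fradelizi and Guédon, 2004). Pinelis (2026) and Grechuk and Zabarankin (2026) found sharp tail bounds for a single log-concave variable with known variance. The latter use first variations and remote truncations, as we do. Our problem concerns sums, whose probabilities are nonlinear in the density. To our knowledge, its exact solution is new.

## 3 CONFIDENCE INTERVALS FOR LOG-CONCAVE VARIABLES

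This section states the two tools and then the intervals. Proofs are in the Supplementary Material. We call a variable log-concave if it has a log-concave density, and we write

$$D(x)=x-1-\ln x .$$

**Definition 1.** *(Bobkov, 2010) A positive random variable is log-concave of order $a>0$ if its density is $x^{a-1}F(x)$ with $F$ log-concave on $(0,\infty)$.*

Order one is ordinary log-concavity. The first tool says that orders add under i.i.d. summation.

**Lemma 2.** *If $X$ is log-concave of order $a\ge1$, then $S_t$ is log-concave of order $ta$.*

Identical distributions are essential here. The sum of independent exponentials with rates 1 and 2 has density $2x\int_1^2e^{-\lambda x}d\lambda$, and the integral is strictly log-convex.

The two-sided interval needs only the conclusion of Lemma 2.

**Assumption 3.** *For some constant $a>0$ and every $t\geq 1$, the sum $S_t$ is log-concave of order $ta$.*

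**Example** Every nonnegative log-concave variable satisfies Assumption 3 with $a=1$. Every gamma variable with shape at least $a$ satisfies it with constant $a$. The square of any nondegenerate normal variable satisfies it with $a=1/2$. Indeed, the noncentral chi-squared density with $t$ degrees of freedom is proportional to $x^{t/2-1}e^{-x/2}\prod_j(1+\lambda x/z_j^2)$, where $\lambda\geq0$ and the $z_j$ are the positive zeros of the Bessel function $J_{t/2-1}$ (Watson, 1944, Chapter XV).

The second tool compares probabilities of intervals that have the right barycenter.

**Lemma 4.** *Let $\nu$ be a probability measure on $\mathbb R$. Let $h:\mathbb R\to[0,\infty)$ be log-concave, and suppose that $h\,d\nu$ is a probability measure with mean $m$. Let $w:\mathbb R\to[0,1]$ equal one on a bounded interval $(l,u)$ and zero outside $[l,u]$. If $\int(x-m)w\,d\nu=0$ and the support of $wh\,d\nu$ has at least two points, then*

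$$\int wh\,d\nu\ge\int w\,d\nu .$$

Together, the two lemmas give the optimal interval.

**Theorem 5.** *(Two-sided case) Fix $a>0$, $t\ge1$, and $\delta\in(0,1)$. Let $\alpha<1<\beta$ be the unique solution of*

$$D(\alpha)=D(\beta),\qquad \mathbb P(\alpha\le G_{ta}\le\beta)=1-\delta .$$

*(i) If $X$ satisfies Assumption 3 with constant $a$, then*

$$\mathbb P\left(\overline X/\beta\le\mu\le\overline X/\alpha\right)\ge1-\delta,$$

*with equality for gamma variables of shape $a$.*

*(ii) Let $C\subset(0,\infty)$ be any confidence set based on $X_1,\dots,X_t$, possibly randomized, that has level $1-\delta$ for all gamma distributions of shape $a$. Over these distributions,*

$$\sup_\mu\ \mathbb E\int_C\frac{dx}{x}\ \ge\ \ln\frac\beta\alpha .$$

Part (ii) is a standard invariance fact about the gamma family. Part (i) shows that this parametric lower bound is attained over the entire nonparametric class. For $a=1$, it says that the exponential log-likelihood ratio statistic $tD(\overline X/\mu)$ is stochastically largest when the data really are exponential.

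One-sided bounds require the following result, which does not assume nonnegativity. Put $p_t=\mathbb P(G_t\le1)$, which exceeds $1/2$.

**Theorem 6.** *(General case) For every log-concave $X$ on $\mathbb R$ and every $t\ge1$,*

$$1-p_t\le\mathbb P(\overline X\le\mu)\le p_t .$$

*The upper bound is attained by the exponential distribution, and the lower bound by its reflection.*

For $t=1$, this is the functional Grünbaum inequality (Lovász and Vempala, 2007, Lemma 5.4). For general $t$, it gives the exact worst-case error of the hull interval of Kuchibhotla et al. (2024). The range of $B$ independent batch means, each from $t$ observations, misses $\mu$ with probability at most $p_t^B+(1-p_t)^B$, and this bound is attained.

We can now state the full characterization.

**Theorem 7.** *(Nonnegative case) Let $t\ge1$ and $0\le\alpha\le1\le\beta\le\infty$. Inequality (1) holds for every nonnegative log-concave $X$ if and only if*

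$$\alpha e^{-\alpha}\ge\beta e^{-\beta},$$

*where the right-hand side is zero for $\beta=\infty$. Moreover, for every $t$ and $\delta$, the interval formed from the $\delta/2$ and $1-\delta/2$ quantiles of $G_t$ has coverage below $1-\delta$ for some nonnegative log-concave $X$.*

Taking $\beta=\infty$ gives the optimal multiplicative upper confidence bound. For every $\delta\le p_t$, it is $\overline X/\alpha$, where $\alpha$ is the $\delta$-quantile of $G_t$. It is finite from the first observation.

Taking $\alpha=0$ shows that the corresponding lower confidence bound is invalid. The correct one is found by maximizing over a single real parameter.

**Theorem 8.** *(Upper tail) Let $t\ge2$ and $\beta>1$. The supremum of $\mathbb P(\overline X\ge\beta\mu)$ over nonnegative log-concave $X$ is attained. Up to scaling, every maximizer has density proportional to $e^{-\lambda x}$ on $(0,1)$ for some $\lambda\in\mathbb R$.*

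Sasaki and Okajima (2026) list inherently discrete rewards as an open direction. The two-sided comparison extends to log-concave rewards on the integers.

**Theorem 9.** *(Discrete case) Let $X$ be nonconstant, with mean $\mu$ and a log-concave probability mass function supported on an interval of nonnegative integers. Let $N_t$ be a sum of $t$ independent geometric variables on $\{0,1,\dots\}$, each with mean $\mu$. Let $0\le l<t\mu<u$ be integers. Let $w$ equal one on $(l,u)$ and zero outside $[l,u]$, with $w(l),w(u)\in(0,1]$. If $\mathbb E[(N_t-t\mu)w(N_t)]=0$, then*

$$\mathbb E[w(S_t)]\ge\mathbb E[w(N_t)] .$$

Such a $w$ is the acceptance function of the uniformly most powerful unbiased test of a geometric mean. That test therefore keeps its level throughout the discrete log-concave class.

## 4 APPLICATION TO MIPS

Given a query $\boldsymbol q\in\mathbb R^d$ and targets $\boldsymbol v_1,\dots,\boldsymbol v_n$, MIPS asks for the target that maximizes $\boldsymbol q^T\boldsymbol v_i/d$. A target is $\epsilon$-best if its value is within $\epsilon$ of the maximum.

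### 4.1 Intervals for Finite Vectors

The quantity to be estimated in MIPS is a sum over $d$ realized coordinates. Sasaki and Okajima (2026) transfer their tail assumption from an underlying distribution to these coordinates, which requires large $d$ and enlarges the constants. Lemma 4 applies to the realized sum directly.

**Theorem 10.** *Let $X_1,\dots,X_d$ be i.i.d. and satisfy Assumption 3. Let $1\le t<d$, and let $B\sim\mathrm{Beta}(ta,(d-t)a)$. If $0<l<t/d<u<1$ satisfy*

$$l^t(1-l)^{d-t}=u^t(1-u)^{d-t},\tag{2}$$

*then*

$$\mathbb P\left(S_t/u\le S_d\le S_t/l\right)\ge\mathbb P(l\le B\le u),$$

*with equality for gamma variables of shape $a$.*

### 4.2 Correctness

Following Sasaki and Okajima (2026), store the norms of the targets and maximize

$$\omega_i=\frac{\|\boldsymbol v_i\|^2-\|\boldsymbol q-\boldsymbol v_i\|^2}{2d}.$$

This differs from $\boldsymbol q^T\boldsymbol v_i/d$ by a term common to all targets. Their framework, LUCB for MIPS, stops when the leader's lower bound plus $\epsilon$ exceeds every other upper bound.

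Let $S_{i,t}=\sum_{j\le t}(q_j-v_{i,j})^2$. Choose $l_t,u_t$ satisfying (2) with $\mathbb P(l_t\le B\le u_t)=1-\delta/(2nt^2)$. After reading $t<d$ coordinates of target $i$, use the bounds

$$\frac{\|\boldsymbol v_i\|^2-S_{i,t}/l_t}{2d}\le\omega_i\le\frac{\|\boldsymbol v_i\|^2-S_{i,t}/u_t}{2d}.\tag{3}$$

At $t=d$, use the exact value.

**Corollary 11.** *Suppose that, for each $i$, the variables $(q_j-v_{i,j})^2$, $1\le j\le d$, are i.i.d. and satisfy Assumption 3 with constant $a$. For every $d$, LUCB for MIPS with the bounds (3) returns a target that is not $\epsilon$-best with probability at most $\delta$.*

The probability includes the draw of the vectors, and dependence between targets is unrestricted. The choice $a=1/2$ covers normal coordinate differences with unknown, target-dependent means and variances.

## 5 NUMERICAL COMPARISON

Table 1 compares three 95% intervals for a nonnegative log-concave mean. The first is that of Sasaki and Okajima (2026), with their constants $(c,b)=(1,1/\ln2)$. The second inverts the Chernoff bound $e^{-tD(x)}$. Both allot $0.025$ to each tail.

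Table 1: Endpoints as multiples of $\overline X$, rounded.

| $t$ | Moment boundedness | Chernoff | Theorem 5 |
|---|---|---|---|
| 1 | $[0.08,\infty)$ | $[0.15,108]$ | $[0.21,23.6]$ |
| 10 | $[0.30,\infty)$ | $[0.47,2.72]$ | $[0.57,2.01]$ |
| 100 | $[0.62,1.62]$ | $[0.77,1.33]$ | $[0.83,1.22]$ |

For large $t$, the first two intervals need about $5.7$ and $1.9$ times as many observations as the third to reach the same length.

## 6 LIMITATIONS

Our class is smaller than the moment bounded class, and Theorem 5 does not extend to the latter. For a standard exponential $E$, the variable $\min\{2E,2\ln2\}$ has mean one, is moment bounded, and is smaller than $E$ in the convex order. Its density at one is $e^{-1/2}/2<e^{-1}$, so it violates (1) for $t=1$ and short intervals around one.

Lemma 2 can fail for $a<1$. If $X$ is the square of a uniform variable on $(0,1)$, the density of $S_2$ equals $\pi/4-\arccos(s^{-1/2})$ on $[1,2]$. Its slope at the interior point $s=1$ is infinite, so it is not log-concave. Thus Corollary 11 does not cover all log-concave coordinate differences.

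Finally, optimality is proved at each fixed sample size. Corollary 11 uses a union bound over time, and we claim no improvement in the order of the MIPS sample complexity.

## 7 CONCLUSION

For minimax two-sided interval estimation of the mean, the class of nonnegative log-concave distributions is exactly as hard as the exponential model, at every sample size and level. An exponential-theory interval containing the sample mean carries over to this class precisely when $\alpha e^{-\alpha}\ge\beta e^{-\beta}$.

# Supplementary Material

We use the following standard facts (Saumard and Wellner, 2014). Log-concave densities are bounded and have exponentially decaying tails. Convolution preserves log-concavity. A weak limit of log-concave distributions on $\mathbb R$ is either a point mass or has a log-concave density.

## A A PROOF FOR LEMMA 2 (CONVOLUTION POWERS)

Let $t\ge2$. Write the density of $X$ as $f(x)=x^{a-1}e^{-\phi(x)}$ for $x>0$, where $\phi:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous. Let $\Sigma$ be the simplex $\{y\in[0,1]^t:\sum_iy_i=1\}$. Then

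$$f^{*t}(s)=s^{ta-1}F(s),\qquad F(s)=\int_\Sigma\Pi_s(y)\,dy,\qquad \Pi_s(y)=\prod_{i=1}^ty_i^{a-1}e^{-\phi(sy_i)},$$

where $dy=dy_1\cdots dy_{t-1}$. We must show that $F$ is log-concave.

We may assume that $\phi$ is finite and continuously differentiable. Indeed, the envelopes $\phi_j(x)=\inf_z\{\phi(z)+j(x-z)^2\}$ are convex, have these properties, and increase to $\phi$. The corresponding functions $F$ converge pointwise by dominated convergence. The normalization of $f$ plays no role below.

Differentiate under the integral, and use symmetry together with $\sum_iy_i=1$:

$$-F'(s)=t\int_\Sigma y_1\phi'(sy_1)\Pi_s(y)\,dy,\qquad F(s)=t\int_\Sigma y_1\Pi_s(y)\,dy .$$

With $g=f^{*(t-1)}$, the substitution $x_i=sy_i$ gives

$$-\frac{F'(s)}{F(s)}=\frac{\int_0^s\phi'(x)\,xf(x)g(s-x)\,dx}{\int_0^s xf(x)g(s-x)\,dx}.\tag{4}$$

Since $a\ge1$, the function $f$ is log-concave, and hence so is $g$. For $s<s'$, the ratio $g(s-x)/g(s'-x)$ is therefore nonincreasing in $x\in(0,s')$. Thus the distribution with density proportional to $xf(x)g(s-x)$ increases stochastically with $s$. The right-hand side of (4) is the mean of the nondecreasing function $\phi'$ under this distribution. It is therefore nondecreasing in $s$, and $\ln F$ is concave. □

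## B A PROOF FOR LEMMA 4 (THE CORRELATION INEQUALITY)

We replace $h$ on the interval by a log-affine function, show that this function dominates $h$ elsewhere, and apply Jensen's inequality twice.

**Step 1.** The barycenter of $e^{\lambda x}w\,d\nu$ is continuous in $\lambda$. As $\lambda\to\pm\infty$, it tends to the two extreme points of the support of $w\,d\nu$. The barycenter of $wh\,d\nu$ lies strictly between these points. Hence there is an affine function $A$ with

$$\int (h-e^{A})w\,d\nu=0,\qquad\int x(h-e^{A})w\,d\nu=0.\tag{5}$$

**Step 2.** We claim that $h\le e^A$ outside $(l,u)$. The function $\rho=he^{-A}$ is log-concave, so $\{\rho>1\}$ is an interval. Suppose that it contains a point $x_0\ge u$, and let $z=\max\{\inf\{\rho>1\},\,l-1\}$. Then $(\rho(x)-1)(x-z)\ge0$ on $[l,u]$.

By (5), this product integrates to zero against $e^Aw\,d\nu$. Hence $\rho=1$ almost everywhere for $w\,d\nu$, except possibly at $z$. The first equation in (5) removes this exception. In particular, $\rho=1$ at two distinct points of $[l,u]$. Log-concavity then forces $\rho(x_0)\le1$, a contradiction. The case $x_0\le l$ is symmetric.

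**Step 3.** Let $\tilde h=we^A+(1-w)h$. By (5), $\tilde h\,d\nu$ is a probability measure with mean $m$. By Step 2, $\tilde h\le e^A$ everywhere. Jensen's inequality gives

$$1=\nu(\mathbb R)\ge\int e^{-A}\tilde h\,d\nu\ge e^{-A(m)},$$

so $A(m)\ge0$. Since $w\,d\nu$ also has barycenter $m$, a second application gives

$$\int wh\,d\nu=\int e^Aw\,d\nu\ge e^{A(m)}\int w\,d\nu\ge\int w\,d\nu .\qquad\square$$

## C A PROOF FOR THEOREM 5 (THE TWO-SIDED CASE)

### C.1 Gamma Identities

The density of $G_k$ is $\gamma_k(x)=c_kx^{-1}e^{-kD(x)}$, where $c_k=k^ke^{-k}/\Gamma(k)$. Since $D'(x)=(x-1)/x$,

$$\int_\alpha^\beta(x-1)\gamma_k(x)\,dx=\frac{c_k}{k}\left(e^{-kD(\alpha)}-e^{-kD(\beta)}\right).\tag{6}$$

For $y>0$, let $x_-(y)<1<x_+(y)$ be the two solutions of $D(x)=y$. For $0<\alpha\le1\le\beta<\infty$, the substitution $y=D(x)$ gives

$$\mathbb P(G_k<\alpha)=\int_{D(\alpha)}^\infty\frac{c_ke^{-ky}\,dy}{1-x_-(y)},\qquad\mathbb P(G_k>\beta)=\int_{D(\beta)}^\infty\frac{c_ke^{-ky}\,dy}{x_+(y)-1}.$$

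Because $D(1-\xi)>D(1+\xi)$ for $0<\xi<1$, we have $1-x_-<x_+-1$. Therefore

$$D(\alpha)\le D(\beta)\ \Longrightarrow\ \mathbb P(G_k<\alpha)>\mathbb P(G_k>\beta).\tag{7}$$

Taking $\alpha=\beta=1$ shows that $p_t>1/2$.

### C.2 Validity

Let $k=ta$. The distribution function of $D(G_k)$ is continuous and strictly increasing on $[0,\infty)$, so $\alpha$ and $\beta$ exist and are unique.

By Assumption 3, the density of $\overline X/\mu$ is $h\gamma_k$ with $h$ log-concave. Its mean is one, which is an interior point of both its support and $[\alpha,\beta]$. By (6), Lemma 4 applies with $d\nu=\gamma_k\,dx$, $m=1$, and $w=\mathbf 1_{[\alpha,\beta]}$. This proves the inequality in (i). For gamma data of shape $a$, we have $h=1$ on $(0,\infty)$, which gives equality.

### C.3 Optimality

Consider gamma data with $\mu=e^\theta$. The statistic $Y=\ln\overline X$ is sufficient, and $Y-\theta$ has density $\zeta(z)=c_ke^{-kD(e^z)}$. The interval $I=[\ln\alpha,\ln\beta]$ equals $\{\zeta\ge\kappa\}$ for some $\kappa>0$.

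By sufficiency, $\pi(y,\tau)=\mathbb P(e^\tau\in C\mid Y=y)$ does not depend on $\theta$. Validity of $C$ means that, for every $\tau$,

$$\int\pi(\tau+z,\tau)\zeta(z)\,dz\ge1-\delta=\int_I\zeta .$$

Take $M$ with $I\subset[-M,M]$, and let $\varepsilon_M=\int_{|z|>M}\zeta$. The product $(\pi(\tau+z,\tau)-\mathbf 1_I(z))(\kappa-\zeta(z))$ is nonnegative. Integrating it over $|z|\le M$ gives

$$\int_{|y-\tau|\le M}\pi(y,\tau)\,dy\ge|I|-\varepsilon_M/\kappa .$$

The expected logarithmic length of $C$ is $R(\theta)=\iint\pi(y,\tau)\zeta(y-\theta)\,dy\,d\tau$. For $N>2M$, restrict this integral to $|\tau|\le N-2M$ and $|y-\tau|\le M$. This yields

$$2N\sup_\theta R(\theta)\ge\int_{-N}^NR(\theta)\,d\theta\ge(2N-4M)(1-\varepsilon_M)\left(|I|-\varepsilon_M/\kappa\right).$$

Divide by $2N$, let $N\to\infty$, and then let $M\to\infty$. □

## D A PROOF FOR THEOREMS 6 AND 8 (EXTREMAL DENSITIES)

For $t=1$, Theorem 6 is the known bound $1/e\le\mathbb P(X\le\mu)\le1-1/e$. Let $t\ge2$. For a density $f$ with mean $\mu$, put $\Phi(f)=\mathbb P(S_t\ge\beta t\mu)$. We maximize $\Phi$ in two settings at once:

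- **Case I:** $\beta=1$, and $f$ ranges over all log-concave densities.
- **Case II:** $\beta>1$, and $f$ ranges over log-concave densities on $(0,\infty)$.

**Step 1: existence.** In Case I, affine invariance lets us fix mean zero and variance one. In Case II, scale invariance lets us fix mean one. The variance is then at most one, by the convex order comparison in Section 2.

A log-concave variable with variance $\sigma^2$ satisfies $\mathbb P(|X-\mu|\ge x\sigma)\le e^{1-x}$ (Lovász and Vempala, 2007, Lemma 5.7). A maximizing sequence therefore has a subsequence that converges weakly, together with its first two moments.

The limit is not a point mass. In Case I, its variance is one. In Case II, convergence to a point mass would force $\Phi\to0$, whereas the exponential has $\Phi>0$. So the limit has a log-concave density $f$. The limiting sum has no atoms, so $\Phi$ converges and $f$ is a maximizer.

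From now on, let $f=e^{-\phi}$ be any maximizer, and let $(l,u)$ be the interior of its support. Write $s=\beta t\mu$, $g=f^{*(t-1)}$, and $\kappa=\beta f^{*t}(s)$. Since $0<\Phi(f)<1$, the point $s$ is interior to the support of $S_t$, and $\kappa>0$. In Case I, comparison with the reflected exponential gives $\Phi(f)\ge p_t>1/2$.

**Step 2: first variation.** Define

$$K(x)=\mathbb P(S_{t-1}\ge s-x),\qquad r(x)=K(x)-\Phi(f)-\kappa(x-\mu).$$

Then $\int rf=0$. Let $\|\eta\|=\int(1+|x|)|\eta(x)|\,dx$. For perturbations with $f+\eta\ge0$, we claim that

$$\Phi\left(\frac{f+\eta}{1+\int\eta}\right)=\Phi(f)+t\int r\eta+o(\|\eta\|).\tag{8}$$

First suppose that $\int\eta=0$. In $L^1$, we have $(f+\eta)^{*t}=f^{*t}+t\,g*\eta+O(\|\eta\|^2)$. The threshold $s$ moves by $\Delta=\beta t\int x\eta$. Hence

$$\Phi(f+\eta)=\int_{s+\Delta}^\infty f^{*t}+t\int K(x-\Delta)\eta(x)\,dx+O(\|\eta\|^2).$$

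This gives (8), because $f^{*t}$ is continuous and $K$ is Lipschitz. For general $\eta$, apply this case to $(\eta-f\int\eta)/(1+\int\eta)$ and use $\int rf=0$.

The perturbed functions $fe^{\varepsilon x}$ and $f^{1+\varepsilon}$ are admissible for small $\varepsilon$ of either sign. Since $f$ has exponential tails, both are differentiable at $\varepsilon=0$ in the norm $\|\cdot\|$. By maximality and (8),

$$\int rf=\int xrf=\int\phi\,rf=0.\tag{9}$$

**Step 3: the shape of $r$.** Almost everywhere, $r'(x)=g(s-x)-\kappa$. We first show that $\kappa<\sup g$.

Suppose not. Then $r$ is nonincreasing, and $r(X)$ is uncorrelated with $X$ by (9). So $r$ is constant on $(l,u)$, which means that $g=\kappa$ on $(s-u,s-l)$. In particular, $l$ and $u$ are finite.

If $t\ge3$, Lemma 2 applied to $X-l$ shows that $g$ is $(x-(t-1)l)^{t-2}$ times a log-concave function. It is thus strictly log-concave on its support, a contradiction. If $t=2$, then $g=f$, so $f$ is uniform and $s=l+u=2\mu$. This is impossible in Case II. In Case I, it gives $\Phi(f)=1/2$, again a contradiction.

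Therefore $0<\kappa<\sup g$. By log-concavity, $\{g>\kappa\}$ is a bounded interval, and $g<\kappa$ outside its closure. So $r$ strictly decreases from $+\infty$, then strictly increases, and then strictly decreases to $-\infty$. In particular, it has at most three zeros.

**Step 4: the right endpoint.** Suppose that $r<0$ on $(y,u)$ for some $y\in(l,u)$. The function $fe^{-\varepsilon(x-y)_+}$ is admissible for $\varepsilon>0$. By (8), the derivative of $\Phi$ along this perturbation is $-t\int(x-y)_+rf>0$, which contradicts maximality. Hence $u<\infty$, and $r>0$ immediately to the left of $u$.

Since $\int rf=0$, the function $r$ is negative somewhere in $(l,u)$. By Step 3, there are zeros $z_1<z_2<u$, with $z_2>l$, such that $r<0$ on $(z_1,z_2)$ and $r>0$ on $(-\infty,z_1)\cup(z_2,u)$. Moreover $z_1>l$, because otherwise $\int(x-z_2)rf>0$, contrary to (9).

**Step 5: log-affinity.** Let $A$ be the affine function that agrees with $\phi$ at $z_1$ and $z_2$. By convexity, $(\phi-A)r\ge0$ on $(l,u)$. By (9), $\int(\phi-A)rf=0$. Hence $\phi=A$ on $(l,u)$.

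**Step 6: the left endpoint.** Suppose that $l>-\infty$ in Case I, or that $l>0$ in Case II. Then $\eta=e^{-A}\mathbf 1_{(l-\varepsilon,l]}$ is an admissible perturbation for small $\varepsilon>0$. Since $r(l)>0$, it increases $\Phi$ by (8), a contradiction.

In Case II, $f$ is therefore log-affine on a bounded interval $(0,u)$. This proves Theorem 8.

In Case I, $f$ is log-affine on $(-\infty,u)$, so it is a reflected exponential density and $\Phi(f)=p_t$. Thus $\mathbb P(\overline X\ge\mu)\le p_t$ for every log-concave $X$. Applying this to both $X$ and $-X$ proves Theorem 6. □

## E A PROOF FOR THEOREM 7 (THE NONNEGATIVE CASE)

### E.1 Sufficiency

By Lemma 2, the density of $\overline X/\mu$ is $h\gamma_t$ with $h$ log-concave. Put

$$H(x)=\mathbb P(G_t\le x)-\mathbb P(\overline X/\mu\le x)=\int_0^x(1-h)\gamma_t ,$$

so that $H(0)=H(\infty)=0$. Inequality (1) is equivalent to $H(\alpha)\ge H(\beta)$. We may assume that $\alpha<\beta$ and that $H$ is not identically zero.

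The set $\{h>1\}$ is then an interval with endpoints $0\le x_1<x_2\le\infty$. By log-concavity, $h<1$ on $(x_2,\infty)$. So $H$ is nondecreasing on $[0,x_1]$ and decreasing between $x_1$ and $x_2$. On $[x_2,\infty)$, it increases strictly to zero and is therefore negative. It follows that $\{x\in[0,\infty):H(x)\ge c\}$ is an interval for every $c\ge0$.

Theorem 6 gives $H(1)\ge0$. Since $H(0)=0$, we obtain $H(\alpha)\ge0$. This settles the case $H(\beta)\le0$, which includes $\beta=\infty$.

Now suppose that $H(\beta)>0$. The hypothesis says that $D(\alpha)\le D(\beta)$. Hence $\beta>1$, and there is $\alpha'\in(0,\alpha]$ with $D(\alpha')=D(\beta)$. Theorem 5 gives $H(\alpha')\ge H(\beta)$. The interval $\{H\ge H(\beta)\}$ thus contains $\alpha'$ and $\beta$, so it contains $\alpha$.

### E.2 Necessity

Let $0\le\alpha<\beta<\infty$ be any numbers with $\alpha e^{-\alpha}<\beta e^{-\beta}$. The function $W(m)=\mathbb P(\alpha m\le G_t\le\beta m)$ satisfies

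$$W'(1)=c_te^t\left((\beta e^{-\beta})^t-(\alpha e^{-\alpha})^t\right)>0 .$$

Let $X$ be a standard exponential conditioned to be at most $b$. Its mean is $m_b=1-b/(e^b-1)$, and its total variation distance from the standard exponential is $e^{-b}$. As $b\to\infty$,

$$\mathbb P(\alpha\le\overline X/m_b\le\beta)\le W(m_b)+te^{-b}=W(1)-(W'(1)+o(1))\,be^{-b}.$$

So (1) fails for all large $b$.

Finally, let $\alpha$ and $\beta$ be the equal-tailed quantiles. Since $p_t>1/2$, we have $\alpha<1$. Either $\beta<1$, or (7) forces $D(\alpha)>D(\beta)$. In both cases $\alpha e^{-\alpha}<\beta e^{-\beta}$, and the preceding argument applies. □

## F A PROOF FOR THEOREM 9 (THE DISCRETE CASE)

Let $(f_j)$ be the mass function of $X$, and let $P=f^{*t}$. We first show that $F_k=P_k/\binom{k+t-1}{k}$ is log-concave. This is clear for $t=1$, so let $t\ge2$ and $g=f^{*(t-1)}$.

We may assume that every $f_j$ is positive. Otherwise, continue $\ln f_j$ linearly outside its support with increasingly steep slopes, and pass to the limit in the finite sums $P_k$.

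By symmetry among the summands, for $k\ge1$,

$$kP_k=t\sum_{j=1}^kjf_jg_{k-j},\qquad(k+t-1)P_{k-1}=t\sum_{j=1}^kjf_{j-1}g_{k-j}.$$

Hence $F_{k-1}/F_k=(k+t-1)P_{k-1}/(kP_k)$ is the average of the nondecreasing sequence $f_{j-1}/f_j$ with weights $jf_jg_{k-j}$. The sequence $g$ is log-concave, so these weights increase stochastically with $k$, as in Section A. Thus $F_{k-1}/F_k$ is nondecreasing, which proves the claim.

Let $\nu$ be the law of $N_t$. Its mass at $k$ is $\binom{k+t-1}{k}$ times a geometric sequence. The density $h$ of $S_t$ with respect to $\nu$ is therefore log-concave. Extend it to $\mathbb R$ by interpolating $\ln h$ linearly on the convex hull of its support, and by zero elsewhere.

The support of $S_t$ is an integer interval with points on both sides of $t\mu$. It thus contains the nearest integers strictly below and strictly above $t\mu$, and $w$ is positive at both. Lemma 4 with $m=t\mu$ gives the result. □

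## G A PROOF FOR THEOREM 10 AND COROLLARY 11 (FINITE VECTORS)

Write the density of $S_j$ as $x^{ja-1}F_j(x)$, with $F_j$ log-concave. The variables $S_t$ and $S_d-S_t$ are independent. Given $S_d=s$, the ratio $S_t/S_d$ therefore has density proportional to

$$y^{ta-1}(1-y)^{(d-t)a-1}\,F_t(sy)\,F_{d-t}(s(1-y)),\qquad0<y<1 .$$

This is the density of $B$ times a log-concave function. By exchangeability, its mean is $t/d$ for almost every $s$. This point is interior to both its support and $[l,u]$.

Next,

$$\left(y^{ta}(1-y)^{(d-t)a}\right)'=-ad\,(y-t/d)\,y^{ta-1}(1-y)^{(d-t)a-1}.$$

Condition (2) thus says that $[l,u]$ has barycenter $t/d$ under the law of $B$. Lemma 4 gives

$$\mathbb P(l\le S_t/S_d\le u\mid S_d=s)\ge\mathbb P(l\le B\le u).$$

Averaging over $s$ proves the inequality in Theorem 10. For gamma data of shape $a$, the log-concave factor is constant in $y$, so equality holds.

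For Corollary 11, Theorem 10 and a union bound show that (3) fails for some $i$ and $t$ with probability at most

$$n\sum_{t\ge1}\frac{\delta}{2nt^2}<\delta .$$

When all the bounds hold, the stopping rule ensures that the returned target $\hat\imath$ satisfies $\omega_{\hat\imath}+\epsilon>\omega_i$ for every $i\ne\hat\imath$. It is therefore $\epsilon$-best. □
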